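# MODEL SELECTION UNDER COVARIATE SHIFT: THE PRICE AT ONE SAMPLE SIZE AND OVER MANY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selection among nested normal regression models, with known error variance, when predictions are wanted at known covariates that need not resemble those of the training sample. Risk is compared with that of the best model, each model being charged the largest bias of any model containing it. For every pair of designs we find the minimax value of this ratio up to universal constants, and with its exact leading constant when it is large. The same theorem covers the logarithmic average of the ratio over any range of sample sizes, the training design being replicated. It turns out that the price is not paid repeatedly: for every test design, one selection rule has a long-run average below a universal constant at every regression function. In particular, Lepski's logarithmic penalty for adaptive estimation at a point in white noise disappears on average over sample sizes, uniformly over each Hölder ball. If the shift preserves orthogonality and an effective rank diverges, there is a consistent rule that attains the Speed–Yu bound at every finite-dimensional truth and comes within a prescribed factor $1+\varepsilon$ of the best model, on average, at every infinite-dimensional one.

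*Key words and phrases:* Model selection, covariate shift, prediction lower bound, accumulated prediction error, Lepski's method, effective rank, AIC, BIC.

## 1. Introduction

Two features distinguish the study of model selection by Speed and Yu (1993). The covariates at which one predicts may differ from those of the training sample, and prediction from a single fit is set beside prediction with repeated refitting. For a fixed finite-dimensional truth they found that neither feature changes the verdict: BIC attains their lower bounds, and AIC in general does not. They also noted that the verdict can be reversed for an infinite-dimensional truth. There AIC is efficient (Shibata (1981), Breiman and Freedman (1983)), at least when the new covariates resemble the old.

We ask what can be guaranteed for every truth and arbitrary new covariates. Both features then matter. At a single sample size, selection has a price $\psi$, the logarithm of a variance ratio divided by an effective rank. It is bounded in the absence of shift, and can be arbitrarily large otherwise. But a fixed regression function cannot exact this price at many sample sizes. With a replicated design, and the benchmark described in the abstract, the minimax logarithmic average of the risk ratio over $n_1\le n\le n_2$ is of exact order

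$$1+\frac{\psi}{\log(e\,n_2/n_1)}.$$

That adaptation can cost a logarithm was discovered by Lepski (1990) for estimation at a point; see also Brown and Low (1996). Cai and Low (2005) interpolated between pointwise and global loss. Spokoiny and Willrich (2019) gave upper bounds for ordered linear estimators under general quadratic losses. Selection for a specified prediction target has been studied by Claeskens and Hjort (2003), Wang (2023) and Zhang *et al.* (2026), among others. All of this work takes one sample size at a time. To our knowledge it has not been observed that the logarithm disappears when sample sizes are considered together.

Section 2 contains the minimax results. Section 3 describes the selection rule, applies it to Lepski's problem, and returns to the comparison of AIC with BIC. Examples and limitations are in Section 4, and all proofs are in Section 5.

## 2. Model selection and prediction under covariate shift

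We observe $n$ independent copies of $y\sim N(X\beta,\sigma^2I)$, where $X$ has full column rank and $\sigma^2$ is known. Taking $n=1$ covers any training design; replication is needed only to compare sample sizes. The models $M_1\subset\dots\subset M_K$ use increasing initial sets of columns, and $M_K$ uses them all. Responses are to be predicted at the rows of a known matrix $\tilde X$. Write $C=X'X$ and $\tilde C=\tilde X'\tilde X$, and let $C_k,\tilde C_k$ be the blocks belonging to $M_k$. The matrix $\tilde C$ may be singular.

A *predictor* is any sequence $\hat y_n$ of possibly randomized functions of the first $n$ copies. Its excess prediction error is
$$R_n(\beta)=E\|\hat y_n-\tilde X\beta\|^2 .$$
A *selection rule* is a predictor that uses the least squares fit of a model chosen from the data.

Gram–Schmidt orthogonalization and rescaling give the canonical form
$$Y_n=\theta+n^{-1/2}Z_n,\qquad \tilde X\beta=G\theta ,$$
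where $Y_n$ is sufficient and $Z_n$ is standard normal. The least squares predictor from $M_k$ is $GP_kY_n$, with $P_k$ a coordinate projection. Put $f=G\theta$, $f_k=GP_k\theta$, and
$$v_k=\sigma^2\operatorname{tr}(C_k^{-1}\tilde C_k),\qquad \lambda_k=\sigma^2\lambda_{\max}(C_k^{-1}\tilde C_k).$$
These are the trace and the largest eigenvalue of the covariance of $GP_kZ_n$, so $v_k/\lambda_k$ is an effective rank. We assume $v_1>0$. If $M_{k^*}$ is the smallest true model, then $v_{k^*}/n$ is the lower bound (2.6) of Speed and Yu.

The canonical form also makes sense for $K=\infty$. In that case the columns $g_j$ of $G$ lie in a Hilbert space, we assume $v_k\to\infty$, and we consider those $\theta$ for which $f_k$ converges to a limit $f$.

Our benchmark is
$$O_n=\min_k\,(b_k+v_k/n),\qquad b_k=\sup_{l\ge k}\|f_l-f\|^2. \tag{2.1}$$
The supremum withholds credit for an accidental cancellation of bias; Example 3 shows why this is needed. Condition (B) of Speed and Yu, imposed for all $k$, says that the $g_j$ are orthogonal. Under it $O_n$ is exactly the risk of the best model. In general $O_n$ exceeds that risk by a factor no larger than the ratio of the extreme eigenvalues of $C^{-1}\tilde C$.

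### 2.1 *The minimax price*

For a range of sample sizes $n_1\le n\le n_2$, define
$$\Lambda(\beta)=\frac1H\sum_{n=n_1}^{n_2}\frac1n\,\frac{R_n(\beta)}{O_n(\beta)},\qquad H=\sum_{n=n_1}^{n_2}\frac1n .$$
The case $n_1=n_2$ is prediction without refitting. The weights $1/n$ treat all doublings of the sample alike, and they are the ones implicit in accumulated prediction error. Indeed, with $v_{k^*}/n$ in place of $O_n$ we have $H\Lambda=\sum R_n/v_{k^*}$. For $\tilde C=C$, the bound $k^*\sigma^2\log n$ of Rissanen (1986) then corresponds to $\Lambda=1$.

Let $\rho=\inf\sup_\beta\Lambda(\beta)$, the infimum being over all predictors. Put
$$\psi=\sup_k\frac{\lambda_k}{v_k}\log\frac{v_k}{v_1},\qquad \phi=\frac{n_2-n_1+1}{n_2H}. \tag{2.2}$$
The number $\psi$ depends only on the designs and the models. The number $\phi\le1$ depends only on the range. It equals 1 for a single sample size and is always of order $1/\log(e\,n_2/n_1)$.

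**THEOREM 2.1.** *Let $K<\infty$ and $0<\varepsilon<1$. There is a constant $c_\varepsilon$, depending only on $\varepsilon$, such that for all designs and all ranges*
$$\max\{1,\ (2-\varepsilon)\psi\phi-c_\varepsilon\}\ \le\ \rho\ \le\ (2+\varepsilon)\psi\phi+c_\varepsilon .$$
*The upper bound is achieved by a selection rule that does not depend on the range. Both bounds remain true if $O_n$ is replaced by $v_{k^*}/n$.*

Thus $\rho\asymp1+\psi\phi$ with universal constants, and $\rho\sim2\psi\phi$ whenever $\psi\phi\to\infty$.

*Remark.* For $n_1=n_2$ the ingredients are familiar. Upper bounds of this form appear in Spokoiny and Willrich (2019), the lower bound is a two-point argument in the manner of Brown and Low (1996), and sharp constants for pointwise adaptation go back to Lepski and Spokoiny (1997). At one sample size our contribution is that the bounds match for every pair of designs. The main novelty is the factor $\phi$.

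### 2.2 *Prediction with repeated refitting*

When $K=\infty$ we may have $\psi=\infty$, and then the minimax ratio is infinite at every sample size. The next result does not involve $\psi$. The *upper logarithmic density* of a set $S$ of integers is $\limsup_N(\log N)^{-1}\sum_{n\in S,\,n\le N}1/n$.

**THEOREM 2.2.** *There is a universal constant $c$ with the following property. For any designs and any $K\le\infty$, one selection rule satisfies, for every $\beta$ and every range,*
$$\Lambda(\beta)\le c\{1+\phi\log(n_1O_{n_1}/v_1)\}.$$
*In particular, over $1\le n\le N$,*
$$\Lambda(\beta)\le c\left\{1+\frac{\log(1+b_1/v_1)}{\log(N+1)}\right\}.$$
*For every $\beta$ and $P\ge1$, the set $\{n:R_n\ge P\,O_n\}$ has upper logarithmic density at most $c/P$.*

The order $1/P$ cannot be improved.

**THEOREM 2.3.** *Let $K=\infty$, let $M_k$ use $k$ coordinates, and suppose there is one test point, with $f=\sum_j\theta_j$. For every predictor and every $P\ge1$ there is a summable $\theta$ for which $\{n:R_n\ge P\,O_n\}$ has upper logarithmic density at least $1/(1032P)$.*

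## 3. The selection rule, Lepski's logarithm, AIC and BIC

The upper bounds use little of the regression structure. Suppose that an element $f$ of a separable normed space has estimators
$$T_{n,k}=f_k+n^{-1/2}\xi_{n,k},\qquad k=1,2,\dots,$$
where the list may be finite and the $f_k$ do not depend on $n$. Fix $0<\varepsilon\le1/4$. Let $0<\lambda_k\le v_k$ be known numbers, with $v_k$ nondecreasing and $v_{k+2}\ge(1+\varepsilon)v_k$. Assume that $\xi=\xi_{n,l}$, and $\xi=\xi_{n,l}-\xi_{n,k}$ for each $k<l$, satisfy
$$\operatorname{pr}\{\|\xi\|>\sqrt{v_l}+\sqrt{2\lambda_lx}\}\le e^{-x},\qquad x\ge0. \tag{3.1}$$
No independence is assumed. Define $b_k$, $O_n$ and $\psi$ by (2.1) and (2.2), and suppose $b_1<\infty$. Put
$$z(k,l)=\sqrt{v_l}+\sqrt{2(1+\varepsilon)\lambda_l\log(v_l/v_k)},$$
$$A_n(k)=\sup_{k\le i<l}\big(\sqrt n\,\|T_{n,i}-T_{n,l}\|-z(k,l)\big)_+ ,$$
an empty supremum being zero. Let $\hat k_n$ minimize $A_n(k)+\sqrt{v_k}$.

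This is a rule of the type of Goldenshluger and Lepski (2011). Its essential feature is that the logarithm in $z(k,l)$ is measured from the candidate $k$, and not from the smallest model. A large penalty can then arise only when the bias stays nearly constant over a long run of variances, and each such run is crossed only once as $n$ grows.

**THEOREM 3.1.** *Under these assumptions the estimator $T_{n,\hat k_n}$ satisfies, for every range,*

(i) $\Lambda\le c_\varepsilon\{1+\phi\log(n_1O_{n_1}/v_1)\}$;

(ii) $\Lambda\le(2+c\varepsilon)\psi\phi+c_\varepsilon$.

*Here $c$ is absolute and $c_\varepsilon$ depends only on $\varepsilon$.*

Consider now the white noise model $dY=f\,dx+n^{-1/2}dB$ on the line. Let $\Sigma(\alpha,a)$ be the Hölder class with smoothness $\alpha$ and constant $a$.

**COROLLARY 3.1.** *Let $\alpha_0<\infty$, and let $\nu$ be any probability measure on $[0,1]$, for instance a point mass. There is one estimator $\hat f_n$ such that for all $0<\alpha\le\alpha_0$, $a>0$ and $N\ge1$,*
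$$\sup_{f\in\Sigma(\alpha,a)}\ \frac1{\log(N+1)}\sum_{n=1}^N\frac1n\;n^{2\alpha/(2\alpha+1)}\,E\|\hat f_n-f\|^2_{L^2(\nu)}\ \le\ c(\alpha_0,\alpha,a).$$

*Remark.* For a point mass, Lepski (1990) and Brown and Low (1996) showed that no estimator attains the rate $n^{-2\alpha/(2\alpha+1)}$ uniformly for two values of $\alpha$. There is no contradiction, because their least favourable functions change with $n$. Nor is the corollary an instance of the fixed-parameter superefficiency of Brown *et al.* (1997), since it holds uniformly over the class for each $N$.

We finally return to the question with which Speed and Yu close: how the rules suited to finite-dimensional truths compare with AIC when that assumption is dropped. Under condition (B) the constant in Theorem 2.2 can be brought close to one, and consistency can be had as well.

**THEOREM 3.2.** *Let $K=\infty$ and let $M_k$ use $k$ coordinates. Suppose that the $g_j$ are orthogonal and nonzero, and that $v_k/\lambda_k\to\infty$. For every $\varepsilon>0$ there is a selection rule with both of the following properties.*

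(i) *If $\theta$ has a smallest true model $M_{k^*}$, the rule selects it with probability tending to one, and $nR_n\to v_{k^*}$.*

(ii) *If $\theta$ lies in no $M_k$, then over $1\le n\le N$ we have $\limsup_{N\to\infty}\Lambda\le1+\varepsilon$.*

*Remark.* The hypotheses hold when there is no shift. Yang (2005) showed that consistency excludes minimax rate optimality at individual sample sizes, and van Erven *et al.* (2012) showed that the two are compatible for cumulative risk. Ing (2007) and Ding *et al.* (2018) combined consistency with efficiency in autoregression, under conditions on the decay of the bias. Part (ii) needs no such condition, and it allows $\psi=\infty$.

## 4. Discussion

Without shift, and with one regressor added at a time, $\psi=\max_k k^{-1}\log k\le1/e$. The first two examples show how $\psi$ grows under shift. The third explains the benchmark.

*Example 1.* Let $M_k$ consist of the trigonometric polynomials of degree less than $k$ on a circle of length one, fitted on at least $2K-1$ equally spaced points. Let the test points have distribution $\nu$, and let $\nu^*(h)$ be the largest mass of an arc of length $h$. Up to a common factor, $v_k=2k-1$ and
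$$\lambda_k=\sup_{p\in M_k}\frac{\int p^2\,d\nu}{\int p^2\,dx}\asymp k\,\nu^*(1/k).$$
For the lower bound take a translate of the Dirichlet kernel. For the upper bound, sum $\sup_Ip^2\le k\int_Ip^2+2\int_I|pp'|$ over $k$ equal arcs $I$, and use Bernstein's inequality.

Hence $\psi\asymp\max_{k\le K}\nu^*(1/k)\log k$. The price at one sample size is bounded in $K$ if and only if $\nu^*(h)=O(1/\log(1/h))$; a density ratio need not exist. For a single test point the price is asymptotic to $2\log K$. Over $1\le n\le N$ it is bounded for every $\nu$, provided $K$ is at most a fixed power of $N$.

*Example 2.* Let the $g_j$ be orthogonal, with $\|g_j\|^2=\exp(j^a)$ and $1/2<a<1$. Then $v_k/\lambda_k\asymp k^{1-a}$, and the price at one sample size is of order $K^{2a-1}$. Theorem 3.2 nevertheless applies with $K=\infty$.

*Example 3.* Take three orthonormal regressors and the single test point $(1,1,t)$, with $t$ large. Put $u=t/\sqrt n$, $\theta=(0,u,0)$ and $\theta'=(0,u,-u/t)$. The model $M_2$ predicts without bias at $\theta$, and $M_1$ does so at $\theta'$ by cancellation. At both points the best model therefore has risk at most $2/n$. But $n\|\theta-\theta'\|^2=1$ and the targets differ by $u$, so every predictor has risk at least of order $t^2/n$ at one of them. Without the supremum in (2.1) the price would be of order $t^2$, although $\psi=\log(t^2+2)$.

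Our results have three limitations. First, the statements about ranges assume a replicated design, so that the bias of a model does not change with $n$; random designs are not treated. Second, a constant close to one is obtained only under condition (B). Third, the logarithmic weights cannot be dispensed with. Theorem 2.1, applied to $N/2\le n\le N$, shows that an equally weighted average over $1\le n\le N$ pays a price of order $\psi$. For the same reason we make no claim about $\sum R_n/\sum O_n$ when $O_n$ decays more slowly than $1/n$.

## 5. Proofs

We prove Theorem 3.1 and Corollary 3.1 first, then Theorems 2.1 to 2.3, and lastly Theorem 3.2. Constants may change from line to line. "Average" always refers to the weights $1/(nH)$ on the range.

We use two standard facts about a centred Gaussian vector $\xi$ in a Hilbert space, whose covariance has trace at most $v$ and largest eigenvalue at most $\lambda$. The first is Gaussian concentration, which gives (3.1) with these $v$ and $\lambda$. The second follows from Lemma 1 of Laurent and Massart (2000):
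$$\operatorname{pr}\big\{\big|\|\xi\|^2-E\|\xi\|^2\big|>2\sqrt{v\lambda x}+2\lambda x\big\}\le2e^{-x}. \tag{5.1}$$

A *ramp* of slope $s>0$ and height $p\ge0$ is the function $h(n)=ns\,1\{ns\le p\}$.

**LEMMA 5.1.** *A ramp of height $p$ has average at most $p\phi$, whatever its slope.*

PROOF. Let $n'$ be the last $n$ in the range with $ns\le p$; if there is none, the average is zero. Then
$$\sum_n\frac{h(n)}n=s(n'-n_1+1)\le p\,\frac{n'-n_1+1}{n'}\le p\,\frac{n_2-n_1+1}{n_2}.\qquad\square$$

Write $V=V_n=nO_n$. Then $V_n$ is nondecreasing and $V_{n_2}\le(n_2/n_1)V_{n_1}$. Since $\phi\log(n_2/n_1)\le\phi H\le1$, we have for every $v>0$
$$\phi\log_+(V_{n_2}/v)\le1+\phi\log_+(V_{n_1}/v). \tag{5.2}$$

The next two lemmas are in the setting of Theorem 3.1. Let $k_n$ be the last index with $v_{k_n}\le V$. A minimizer in (2.1) is at most $k_n$, so $nb_{k_n}\le V$. We drop the subscript $n$ from $\hat k$, $A$ and $\xi$.

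**LEMMA 5.2.** *We have*
$$nR_n\le(1+\varepsilon)E(nb_{\hat k})+c_\varepsilon V. \tag{5.3}$$
*Moreover there is a random variable $W\ge1$, with $EW^2\le c_\varepsilon$, such that whenever $\hat k=k<l\le k_n$,*
$$\sqrt{nb_k}\le\sqrt{nb_l}+\sqrt{2(1+\varepsilon)\lambda_l\log(v_l/v_k)}+6W\sqrt V. \tag{5.4}$$

PROOF. Put
$$U=\sup_{k_n\le i<l}\big(\|\xi_i-\xi_l\|-z(k_n,l)\big)_+,\qquad U'=\max_{j\le k_n}\|\xi_j\|,\qquad W=1+\frac{U+U'}{\sqrt V}.$$
By (3.1), the $(i,l)$ term of $U$ exceeds $t$ with probability at most $(v_{k_n}/v_l)^{1+\varepsilon}e^{-t^2/(2v_l)}$. With $p=2+\varepsilon$, the geometric growth of the $v_l$ gives
$$EU^p\le c\,v_{k_n}^{p/2}\sum_{l>k_n}(l-k_n)(v_{k_n}/v_l)^{\varepsilon/2}\le c_\varepsilon V^{p/2}.$$
Likewise $EU'^{\,p}\le c\sum_{j\le k_n}v_j^{p/2}\le c_\varepsilon V^{p/2}$. Hence $EW^{2+\varepsilon}\le c_\varepsilon$.

Since $A(k_n)\le2\sqrt{nb_{k_n}}+U$, the definition of $\hat k$ gives
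$$A(\hat k)+\sqrt{v_{\hat k}}\le3W\sqrt V. \tag{5.5}$$
It follows that $\operatorname{pr}(\hat k=l)\le c_\varepsilon(V/v_l)^{1+\varepsilon/2}$. Each moment of $\|\xi_l\|^2/v_l$ is bounded uniformly in $l$, and $v_l>V$ for $l>k_n$. So by Hölder's inequality,
$$E\|\xi_{\hat k}\|^2\le EU'^{\,2}+c_\varepsilon\sum_{l>k_n}v_l(V/v_l)^{1+\varepsilon/4}\le c_\varepsilon V .$$
As $\sqrt n\,\|T_{n,\hat k}-f\|\le\sqrt{nb_{\hat k}}+\|\xi_{\hat k}\|$, this proves (5.3).

If $\hat k=k\le i<l\le k_n$, then by (5.5)
$$\sqrt n\,\|f_i-f_l\|\le A(k)+z(k,l)+2U'\le z(k,l)+5W\sqrt V .$$
Since $v_l\le V$, the right side of (5.4) bounds $\sqrt n\,\|f_i-f\|$ for $k\le i<l$. It does so trivially for $i\ge l$. $\square$

The next lemma is the central step.

**LEMMA 5.3.** *For each index $m$ there is a nonrandom function $h^{(m)}\ge0$, with average at most $160\,\phi\log_+(V_{n_2}/v_m)$, such that for every $n$ in the range*
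$$nb_{\hat k}\le V\{576W^2+h^{(m)}(n)\}\quad\text{on }\{\hat k\ge m\}.$$

PROOF. For each integer $i$, let $p_i$ be the first index $k\ge m$ with $b_k\le2^{-i}$, or $\infty$ if there is none. For those $i$ with $p_{i+5}\le k_{n_2}$, put
$$\Delta_i=\log(v_{p_{i+5}}/v_{p_i}),$$
and let $h_i$ be the ramp of slope $2^{-i}/v_{p_{i+5}}$ and height $32\Delta_i$. Set $h^{(m)}=\sum_ih_i$.

The $\Delta_i$ telescope within each residue class modulo 5, so $\sum\Delta_i\le5\log_+(V_{n_2}/v_m)$. Lemma 5.1 now gives the bound on the average.

Suppose $\hat k=k\ge m$. If $k\ge k_n$ or $b_k=0$, then $nb_k\le V$. Otherwise choose $i$ with $2^{-i-1}<b_k\le2^{-i}$, and put $l=p_{i+5}$. Then $p_i\le k<l$.

If $l>k_n$, then $b_{k_n}>2^{-i-5}$, and so $nb_k\le32V$. If $l\le k_n$, then $b_l\le b_k/16$, and (5.4) yields
$$\tfrac34\sqrt{nb_k}\le2\sqrt{v_l\Delta_i}+6W\sqrt V .$$
Hence either $\sqrt{nb_k}\le24W\sqrt V$, or $nb_k\le16v_l\Delta_i$. In the second case $n2^{-i}/v_l\le32\Delta_i$. Since $v_l\le V$, we then have $nb_k/V\le n2^{-i}/v_l=h_i(n)$. $\square$

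PROOF OF THEOREM 3.1. Part (i) follows from (5.3), Lemma 5.3 with $m=1$, and (5.2).

For (ii) we may suppose $\psi<\infty$. Let $m$ be the first index with $v_m>V_{n_1}/(1+\psi)$, or one more than the last index if there is none. By (5.3), Lemma 5.3 and (5.2), the event $\{\hat k\ge m\}$ contributes at most $c_\varepsilon\{1+\phi\log(1+\psi)\}$ to $\Lambda$. On $\{\hat k\ge k_n\}$ we have $nb_{\hat k}\le V$.

It remains to treat $\hat k=k<\min(m,k_n)$. Put $b=b_{m-1}$, a number that does not depend on $n$. We have $m-1\le k_n$ and
$$\lambda_{m-1}\log(v_{m-1}/v_k)\le\psi v_{m-1}\le V.$$
So (5.4) with $l=m-1$ gives
$$\sqrt{nb_k}\le\sqrt{nb}+8W\sqrt V, \tag{5.6}$$
and this is trivial if $k=m-1$.

Suppose $b>0$, and let $l$ be the first index with $b_l\le\varepsilon^2b$. If there is none, or if $l>k_n$, then $nb\le V/\varepsilon^2$. Otherwise (5.4) and $b_k\ge b$ give
$$(1-\varepsilon)\sqrt{nb}\le\sqrt{2(1+\varepsilon)\psi v_l}+6W\sqrt V .$$
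Then either $\sqrt{nb}\le6W\sqrt V/\varepsilon$, or
$$nb/v_l\le p:=2(1+\varepsilon)(1-2\varepsilon)^{-2}\psi .$$

Let $h$ be the ramp of slope $b/v_l$ and height $p$, with $h=0$ if $b=0$ or $l$ does not exist. In all cases (5.6) shows that
$$nb_k\le V\{(1+\varepsilon)h(n)+c_\varepsilon W^2\}.$$
By (5.3) and Lemma 5.1,
$$\Lambda\le(1+\varepsilon)^2p\phi+c_\varepsilon\{1+\phi\log(1+\psi)\}.$$
Finally $c_\varepsilon\log(1+\psi)\le\varepsilon\psi+c'_\varepsilon$, which proves (ii). $\square$

PROOF OF COROLLARY 3.1. Take a bounded, compactly supported kernel $w$ that integrates to one and has vanishing moments of orders $1,\dots,\lceil\alpha_0\rceil$. Let $T_{n,k}$ be the kernel estimator with bandwidth $2^{-k}$, regarded as an element of $L^2(\nu)$. Then (3.1) holds with $v_k=\lambda_k=2^{k+2}\int w^2$.

Taylor's formula gives $b_k\le c\,a^22^{-2\alpha k}$ on $\Sigma(\alpha,a)$. Hence $O_n\le c(\alpha_0,\alpha,a)\,n^{-2\alpha/(2\alpha+1)}$. Apply Theorem 3.1(i) with $n_1=1$ and $\varepsilon=1/4$. $\square$

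PROOF OF THEOREM 2.2 AND OF THE UPPER BOUND IN THEOREM 2.1. We *thin* the list of models, keeping only the last member of each nonempty class
$$\{k:(1+\varepsilon)^i\le v_k/v_1<(1+\varepsilon)^{i+1}\},\qquad i\ge0 .$$
After relabelling, $v_{k+2}\ge(1+\varepsilon)v_k$. Every model is contained in a retained model whose variance is at most $1+\varepsilon$ times as large. So thinning multiplies $O_n$ by at most $1+\varepsilon$, and it does not increase $\psi$.

The covariances of $GP_lZ_n$ and $G(P_l-P_k)Z_n$ have trace at most $v_l$ and largest eigenvalue at most $\lambda_l$. Hence (3.1) holds. Theorem 3.1(ii), with $\varepsilon$ suitably reduced, gives the upper bound of Theorem 2.1. Since $O_n\le v_{k^*}/n$, it holds for that benchmark too.

Theorem 3.1(i) with $\varepsilon=1/4$ gives the first inequality of Theorem 2.2. The second follows from $O_1\le b_1+v_1$ and $\phi=1/H$. The density statement is Markov's inequality. $\square$

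PROOF OF THE LOWER BOUND IN THEOREM 2.1. On $M_1$ we have $O_n=v_1/n$. Under the prior $N(0,\tau^2I)$ on $M_1$, every predictor has Bayes risk at least $v_1\tau^2/(1+n\tau^2)$. Letting $\tau\to\infty$ gives $\rho\ge1$.

For the other bound, let $\varepsilon<1/2$. We may assume that $\psi$ exceeds a constant depending on $\varepsilon$, since otherwise the claim is trivial. Let $l$ attain $\psi$, and put $L=\log(v_l/v_1)$, so that $L\ge\psi$. Choose $\theta\in M_l$ along a top singular vector of $GP_l$, with $\|\theta\|^2=2(1-\varepsilon)L/n_2$. Then
$$a^2:=\|G\theta\|^2=2(1-\varepsilon)\psi v_l/n_2 .$$

Consider a predictor with $\Lambda(0)\le2\psi\phi$; for any other there is nothing to prove. Let $S$ be the set of $n$ in the range for which
$$n\ge\varepsilon n_2\quad\text{and}\quad R_n(0)\le\frac{2\psi v_1}{\varepsilon n}.$$
Each condition excludes at most $\varepsilon(n_2-n_1+1)$ values of $n$. For the second, this is because the excluded values have $\sum1/n\le\varepsilon\phi H$ by Markov's inequality.

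Fix $n\in S$ and let $F=\{\|\hat y_n\|>\varepsilon a\}$. Then
$$\operatorname{pr}_0(F)\le\frac{R_n(0)}{\varepsilon^2a^2}\le2\varepsilon^{-4}e^{-L}.$$
Under $\theta$, the log likelihood ratio against $0$ is $N(s/2,s)$, with $s=n\|\theta\|^2\le2(1-\varepsilon)L$. Split according to whether it exceeds $(1-\varepsilon/2)L$, and use Chebyshev's inequality. For large $L$ this gives
$$\operatorname{pr}_\theta(F)\le\frac8{\varepsilon^2L}+2\varepsilon^{-4}e^{-\varepsilon L/2}\le\varepsilon .$$

Hence $R_n(\theta)\ge(1-\varepsilon)^3a^2$. At $\theta$ either benchmark is at most $v_l/n$, so
$$\Lambda(\theta)\ge2(1-\varepsilon)^4\,\psi\,\frac{|S|}{n_2H}\ge2(1-\varepsilon)^4(1-2\varepsilon)\psi\phi .$$
Renaming $\varepsilon$ completes the proof. $\square$

PROOF OF THEOREM 2.3. Here $v_k=k$. Put
$$J=\lceil128P\rceil,\qquad Q=2^J,\qquad N_i=Q^{4i},\qquad a_i^2=\frac{JQ^i}{8N_i}.$$
Let $\theta_1=0$. On the block $Q^{i-1}<j\le Q^i$, let the $\theta_j$ be equal, with sum $\omega_ia_i$, where $\omega_i\in\{0,1\}$.

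Fix $i\ge1$, a sample size $n\in[N_i,2N_i]$, and all $\omega_j$ with $j\ne i$. Since
$$n\Big(\sum_{j>i}a_j\Big)^2\le JQ^{i-3}\le Q^{i-1},$$
we have $nO_n\le2Q^{i-1}$ if $\omega_i=0$, and $nO_n\le2Q^i$ if $\omega_i=1$. The squared distance between the two parameters is at most $J/(2n)$. So the likelihood ratio has second moment at most $e^{J/2}$.

Suppose $R_n<(J/128)O_n$ at $\omega_i=0$. Let $F$ be the event that $\hat y_n$ is at least $a_i/2$ away from the target for $\omega_i=0$. Under $\omega_i=0$ it has probability at most $1/(2Q)$. By the Cauchy–Schwarz inequality, its probability under $\omega_i=1$ is at most $\{e^{J/2}/(2Q)\}^{1/2}\le1/2$. Hence at $\omega_i=1$
$$R_n\ge a_i^2/8\ge(J/128)O_n .$$

Thus $R_n\ge P\,O_n$ for at least one value of $\omega_i$. Now let the $\omega_i$ be independent fair coins. Each $n\in\bigcup_i[N_i,2N_i]$ satisfies $R_n\ge P\,O_n$ with probability at least $1/2$, and this union has logarithmic density $1/(4J)$. By the reverse Fatou lemma, some $\omega$ gives upper density at least $1/(8J)\ge1/(1032P)$. $\square$

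PROOF OF THEOREM 3.2. *Step 1: a preliminary rule.* Fix $0<\gamma\le1/10$ and $0<\eta\le1$, and put $\delta=\gamma^6$. Discard finitely many models so that $\lambda_k\le\eta v_k$ for the rest, and thin these with ratio $1+\gamma$. In Steps 1 to 3, indices refer to this list.

Put $\xi_k=GP_kZ_n$ and $r_k=nb_k+v_k$. Let $k^\circ$ minimize $r_k$, and write $V=V_n=r_{k^\circ}$. By orthogonality, $n$ times the loss of model $k$ is $nb_k+\|\xi_k\|^2$. For $k<l$ define
$$D(k,l)=n\|G(P_l-P_k)Y_n\|^2-2(v_l-v_k),$$
$$t(k,l)=\delta v_l+20\delta^{-1}\lambda_l\log(v_l/v_k).$$
Then $ED(k,l)=r_k-r_l$. Let $A(k)=\sup_{l>k}\{D(k,l)-t(k,l)\}_+$, and let $\hat k$ minimize $A(k)+\gamma^3v_k$.

By (5.1) and the normal tail bound for the cross term, with probability at least $1-4e^{-x}$,
$$|D(k,l)-(r_k-r_l)|\le\delta(nb_k+v_l)+5\delta^{-1}\lambda_lx .$$
Let $U$ be the least nonnegative number such that
$$|D(k,l)-(r_k-r_l)|\le\delta nb_k+t(k,l)+U\qquad\text{for all }k\le k^\circ,\ l>k .$$
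Then
$$EU^3\le c_\gamma\sum_{k\le k^\circ}\sum_{l>k}(\eta v_l)^3(v_k/v_l)^4\le c_\gamma\eta^3V^3 .$$

Since $A(k^\circ)\le\delta V+U$, the definition of $\hat k$ gives
$$v_{\hat k}\le v_{k^\circ}+\gamma^3V+U/\gamma^3,\qquad A(\hat k)\le2\gamma^3V+U. \tag{5.7}$$
If $\hat k=k<l\le k^\circ$, then $r_k-r_l\le A(k)+2t(k,l)+\delta nb_k+U$. Using $v_l\le V\le r_k$, and writing $\eta'=40\eta/\delta$, we obtain
$$r_k-r_l\le3\gamma^3r_k+2U+\eta'v_l\log(v_l/v_k). \tag{5.8}$$

*Step 2: ramps.* Take the range $1\le n\le N$. For each integer $i$, let $a_i=(1+\gamma)^{-i}$, and let $p_i$ be the first index with $b_{p_i}\le a_i$. Choose an integer $d\ge2$ with $(1+\gamma)^{1-d}\le\gamma$, and put
$$\Delta_i=\log\frac{\min(v_{p_{i+d}},V_N)}{\min(v_{p_i},V_N)} .$$
Telescoping gives $\sum_i\Delta_i\le d\log(V_N/v_1)$. Let $h_i$ be the ramp of slope $a_i/v_{p_{i+2}}$ and height $5\eta'\Delta_i/\gamma^2$. We claim that
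$$r_{\hat k}\le(1+4\gamma)V+2U/\gamma^3+V\sum_ih_i(n). \tag{5.9}$$

For $\hat k\ge k^\circ$ this follows from (5.7). So let $\hat k=k<k^\circ$, and suppose that $r_k>(1+4\gamma)V$ and $r_k>2U/\gamma^3$. Then $nb_k\ge r_k-V\ge2\gamma r_k$. The first two terms on the right of (5.8) therefore sum to at most $4\gamma^3r_k\le2\gamma^2nb_k$.

Choose $i$ with $a_{i+1}<b_k\le a_i$, so that $p_i\le k<p_{i+1}$. We must have $p_{i+2}\le k^\circ$. Otherwise $b_k\le(1+\gamma)^2b_{k^\circ}$, which would give $r_k\le(1+3\gamma)V$.

Apply (5.8) with $l=p_{i+2}$. Here $r_k-r_l\ge\gamma nb_k/(1+\gamma)-v_l$, and so
$$nb_k\le\frac2\gamma\,v_{p_{i+2}}(1+\eta'\Delta_i). \tag{5.10}$$

Apply (5.8) again with $l=\min(k^\circ,p_{i+d})$. Here $r_l\le V+\gamma r_k$, and so
$$(1-\gamma-4\gamma^3)\,r_k\le V(1+\eta'\Delta_i).$$
As $r_k>(1+4\gamma)V$, this forces $\eta'\Delta_i\ge\gamma$. Now (5.10) gives $na_i/v_{p_{i+2}}\le5\eta'\Delta_i/\gamma^2$. Since $v_{p_{i+2}}\le V$,
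$$r_k\le V+na_i\le V\{1+h_i(n)\},$$
which proves (5.9).

*Step 3: the risk.* By (5.7) and the bound on $EU^3$,
$$\operatorname{pr}(\hat k=l)\le c_\gamma\min\{1,(V/v_l)^3\}. \tag{5.11}$$
By (5.1), $\{\|\xi_l\|^2-(1+\delta)v_l\}_+$ has $L^2$ norm at most $c_\gamma\eta v_l$. The Cauchy–Schwarz inequality and (5.11) then give
$$nR_n\le(1+\delta)Er_{\hat k}+c_\gamma\eta V .$$

Combine this with (5.9), Lemma 5.1 and (5.2). The average of $nR_n/V_n$ has upper limit at most $(1+\delta)(1+4\gamma)+c_\gamma\eta$ as $N\to\infty$.

If $\theta$ lies in no $M_k$, the discarded models have positive bias, while $O_n\to0$. So $V_n\le(1+\gamma)nO_n$ for large $n$. Choosing first $\gamma$ and then $\eta$ small, we obtain (ii) for $\hat k$.

*Step 4: consistency.* Return to the original indices. Choose nondecreasing sequences $\mu_n,J_n\to\infty$ such that
$$\mu_n^2v_{J_n}=o(\log n),\qquad J_ne^{-\mu_n^2/2}\to0 .$$
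Let $\tilde k$ be the last $j\le J_n$ with $\sqrt n\,|Y_{n,j}|>\mu_n$, or 1 if there is none. The final rule selects $\bar k=\min(\hat k,\tilde k)$ if $\hat k\le J_n$, and $\bar k=\hat k$ otherwise.

Passing from $\hat k$ to $\bar k$ increases the loss by at most
$$\sum_{j\le J_n}\|g_j\|^2\theta_j^2\,1\{\sqrt n\,|Y_{n,j}|\le\mu_n\}.$$
Splitting the next sum at $n\theta_j^2=4\mu_N^2$, we find
$$\sum_{n\le N}\theta_j^2\operatorname{pr}(\sqrt n\,|Y_{n,j}|\le\mu_N)\le4\mu_N^2+8 .$$
Since $nO_n\ge v_1$, the quantity $H\Lambda$ increases by at most $(4\mu_N^2+8)v_{J_N}/v_1=o(\log N)$. So (ii) holds for $\bar k$.

Finally, suppose that $M_{k^*}$ is the smallest true model. For large $n$, $k^\circ$ is the first retained model containing it, and $V=v_{k^\circ}$ is constant. By (5.8) with $l=k^\circ$, the event $\hat k<k^\circ$ requires $U\ge cn$ for some $c>0$. It therefore has probability $O(n^{-3})$.

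By (5.11), $\operatorname{pr}(\hat k>J_n)\to0$. Also $\operatorname{pr}(\tilde k>k^*)\to0$, and $\operatorname{pr}(\tilde k<k^*)$ is exponentially small. Hence $\operatorname{pr}(\bar k=k^*)\to1$ and $E(nb_{\bar k})\to0$.

Lastly $\|\xi_{\bar k}\|^2\le\|\xi_{\hat k}\|^2$, and the latter is uniformly integrable by (5.11) and the Cauchy–Schwarz inequality. Therefore $nR_n\to E\|\xi_{k^*}\|^2=v_{k^*}$. $\square$

## References

Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation?, *J. Amer. Statist. Assoc.*, **78**, 131–136.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, **24**, 2524–2535.

Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation, *Ann. Statist.*, **25**, 2607–2625.

Cai, T. T. and Low, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation, *Ann. Statist.*, **33**, 184–213.

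Claeskens, G. and Hjort, N. L. (2003). The focused information criterion, *J. Amer. Statist. Assoc.*, **98**, 900–916.

Ding, J., Tarokh, V. and Yang, Y. (2018). Bridging AIC and BIC: a new criterion for autoregression, *IEEE Trans. Inform. Theory*, **64**, 4024–4043.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality, *Ann. Statist.*, **39**, 1608–1632.

Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series, *Ann. Statist.*, **35**, 1238–1277.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.*, **28**, 1302–1338.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35**, 454–466.

Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation, *Ann. Statist.*, **25**, 2512–2546.

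Rissanen, J. (1986). Stochastic complexity and modeling, *Ann. Statist.*, **14**, 1080–1100.

Shibata, R. (1981). An optimal selection of regression variables, *Biometrika*, **68**, 45–54.

Speed, T. P. and Yu, B. (1993). Model selection and prediction: normal regression, *Ann. Inst. Statist. Math.*, **45**, 35–54.

Spokoiny, V. and Willrich, N. (2019). Bootstrap tuning in Gaussian ordered model selection, *Ann. Statist.*, **47**, 1351–1380.

van Erven, T., Grünwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner: a predictive approach to adaptive estimation with an application to the AIC–BIC dilemma, *J. Roy. Statist. Soc. Ser. B*, **74**, 361–417.

Wang, K. (2023). Pseudo-labeling for kernel ridge regression under covariate shift, arXiv:2302.10160.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation, *Biometrika*, **92**, 937–950.

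Zhang, Y., Xie, T. and Zhang, X. (2026). Handling covariate shift by model averaging, arXiv:2608.14025.
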